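# The van Trees inequality for the whole distribution of the error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The van Trees inequality bounds from below the covariance matrix of the Bayesian error of an estimator. We bound the Laplace transform of even convex functions of this error. The new inequality holds under weaker assumptions than the one of Gassiat, Pollard and Stoltz, and implies it. It has explicit remainder terms, which vanish when the target is the parameter and the joint score is dominated in convex order by a Gaussian law $\mathcal N(0,J)$. In that case, in every dimension, any norm of the error has a sub-Gaussian lower tail below its mean under $\mathcal N(0,J^{-1})$. Moreover, the error lies in a symmetric convex set with at most the probability that a $\mathcal N(0,J^{-1})$ vector divided by $8$ does, which covers all bowl-shaped losses. The Fisher information cannot replace $J$ in these two statements, and $8$ cannot be lowered below $\sqrt e$.

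## 1. Introduction

**Where the story stands.** The inequality of van Trees [1968] became a standard tool of statisticians with Gill and Levit [1995]. Gassiat, Pollard and Stoltz [2013] freed it from pointwise regularity of the densities, and their work was developed in Gassiat and Stoltz [2024]. Takatsu and Kuchibhotla [2024] then allowed nonsmooth targets, and Young [2026] priors that do not vanish on the boundary. All these versions bound moments of the error.

**The van Trees inequality: moments versus distributions.** The theorem of Hájek [1972] says more. Asymptotically, no estimator is uniformly more concentrated on a symmetric convex set than the efficient Gaussian law. A lower bound on a moment cannot give this, since it may be due to a rare event. For a real parameter, Klaassen [1989] obtained a non-asymptotic bound on the distribution of the error from the law of the score. We look for such bounds in arbitrary dimension.

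**Our contributions.** Theorem 1 bounds $\mathbb E\,e^{-V(W)}$, where $W$ is the error and $V$ is even and convex. It requires only an integrable score and implies the classical inequality. Its remainders may depend on the dimension, but they vanish when the target is the parameter and the score is Gaussian-dominated. It then gives the exact Gaussian threshold, with exponentially small probabilities below it.

Theorem 2 compares the error with a Gaussian vector on all symmetric convex sets, up to a universal dilation. It applies when the target is the parameter, or can be normalized by a weight, and it has an additive remainder for scores that are not Gaussian-dominated. We show that some dilation is necessary from dimension two on.

Finally, for models with Gaussian-dominated scores, we deduce local minimax bounds in probability that need no relation between the dimension and the sample size.

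**Outline.** Sections 2 and 3 set up the notation and the information equality. Section 4 states the inequalities and compares them to earlier work. Section 5 shows what cannot be improved, and Section 6 treats minimax bounds. The main proofs are in Section 7, and standard material is in Appendix A.

## 2. Setup and notation

Let $\Theta\subseteq\mathbb R^p$ be open, let $(\mathbb P_\theta)_{\theta\in\Theta}$ be a Markov kernel to a measurable space $\mathcal X$, and let $q$ be a probability density on $\Theta$. The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law $\mathbb P_\theta(\mathrm dx)\,q(\theta)\,\mathrm d\theta$, possibly enlarged by extra randomness.

A function on $\Theta$ is *absolutely continuous* if it is locally so on almost every line parallel to an axis. We fix an absolutely continuous target $\psi:\Theta\to\mathbb R^s$, with $p\times s$ gradient $\nabla\psi$, and a measurable weight $B:\Theta\to\mathbb R^{s\times p}$. For a statistic $S:\mathcal X\to\mathbb R^s$, put
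$$W=S-\psi(\theta),\qquad M=B(\theta)\nabla\psi(\theta).$$
In the main case of interest, $\psi(\theta)=\theta$ and $B=M=\mathrm{Id}$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $G$ for a standard Gaussian vector of $\mathbb R^s$. A set $K$ is symmetric if $K=-K$, and all sets and losses are Borel.

**Definition 1** (Convex order). *We write $Y\leqslant_{\rm cx}Y'$ if $\mathbb Ef(Y)\leqslant\mathbb Ef(Y')$ for all convex $f$.*

**Definition 2** (Bowl-shaped loss). *A function $\ell:\mathbb R^s\to[0,\infty]$ is bowl-shaped if its sublevel sets are symmetric and convex.*

## 3. Reminder on the information equality

The following assumption says that one may integrate by parts in $\theta$.

**Assumption (Score).** *The functions $B_{ji}$ and $B_{ji}\,\partial_i\psi$ are $q$-integrable. There are $\mathbb P$-integrable functions $z_{ji}(x,\theta)$ such that, for all $j$, $i$ and all events $A$, the function*
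$$\theta\longmapsto B_{ji}(\theta)\,q(\theta)\,\mathbb P_\theta(A),$$
*extended by $0$ outside $\Theta$, is absolutely continuous on almost every line parallel to the $i$th axis, with derivative $q(\theta)\,\mathbb E_\theta[z_{ji}\mathbb I_A]$.*

The *joint score* is the vector $Z\in\mathbb R^s$ with components $Z_j=\sum_i z_{ji}$.

Recall that a dominated model with root densities $\xi_\theta$ and $\mathbb L_2$-derivative $\dot\xi_\theta$ has score $\zeta_\theta=2\dot\xi_\theta/\xi_\theta$ and Fisher information $\mathcal I(\theta)=\mathbb E_\theta[\zeta_\theta\zeta_\theta^{\rm T}]$. We take jointly measurable versions.

**Lemma 1.** *Suppose that the model is differentiable in $\mathbb L_2$ along the coordinate directions wherever $q>0$. Suppose that $q$ is absolutely continuous and tends to $0$ at finite boundary points of $\Theta$ along these directions. Suppose finally that $\nabla q$, $q\nabla\psi$ and $q\,\mathbb E_\theta|\zeta_\theta|$ are integrable. Then (Score) holds for every constant $B$, with $Z=B(\nabla q/q+\zeta_\theta)$.*

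By the Cauchy–Schwarz inequality, the hypotheses of Theorem 1 of Gassiat, Pollard and Stoltz [2013] imply those of Lemma 1. Under them, $\nabla q/q+\zeta_\theta$ is centered with covariance
$$\mathcal J=\mathcal I_q+\int_\Theta\mathcal I(\theta)\,q(\theta)\,\mathrm d\theta,$$
where $\mathcal I_q$ is the Fisher information of the prior. Non-constant weights are those of Gill and Levit [1995].

**Lemma 2** (Information equality). *Under (Score), for every statistic $S$ and every bounded $C^1$ function $g:\mathbb R^s\to\mathbb R$ with bounded gradient,*
$$\mathbb E\big[Z\,g(W)\big]=\mathbb E\big[M\,\nabla g(W)\big].\tag{1}$$

Both lemmas follow known arguments and are proved in Appendix A. The proofs of Theorems 1 and 2 use only (1) and the integrability of $Z$ and $M$.

## 4. The van Trees inequality (for the distribution of the error)

A *splitting* of the score is a decomposition
$$Z=Y+D\qquad\text{with}\qquad Y\leqslant_{\rm cx}G,$$
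on a possibly enlarged probability space. One may always take $Y=0$, or couple $Z$ with a standard Gaussian vector $Y$.

The identity covariance is only a normalization. For $J\succ0$, replacing $(S,\psi,B)$ by $(J^{1/2}S,J^{1/2}\psi,J^{-1/2}B)$ turns $(W,Z)$ into $(J^{1/2}W,J^{-1/2}Z)$ and preserves the condition $M=\mathrm{Id}$.

**Theorem 1** (Exponential van Trees inequality). *Assume (Score). Let $V:\mathbb R^s\to\mathbb R$ be even and convex, with $v=\mathbb E|\nabla V(G)|^2<\infty$. For every statistic and every splitting,*
$$-\log\mathbb E\,e^{-V(W)}\ \geqslant\ \mathbb EV(G)-3v-\frac\kappa2-\rho,\tag{2}$$
*where*
$$\kappa=\min\Big\{\log\mathbb E\,e^{|D|^2/2},\ \tfrac12e^{\sqrt{sv}}\,\mathbb E|D|^2\Big\},\qquad \rho=\mathrm{Lip}(\nabla V)\,e^{\sqrt{sv}}\,\mathbb E\|M-\mathrm{Id}\|_*,$$
*and $\rho=0$ whenever $M=\mathrm{Id}$ a.s. If $D=0$, then $3v$ may be replaced by $3v/2$. In particular, if $M=\mathrm{Id}$ and $Z\leqslant_{\rm cx}G$, then*
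$$\mathbb E\,e^{-V(W)}\leqslant\exp\Big(-\mathbb EV(G)+\tfrac32\,\mathbb E|\nabla V(G)|^2\Big).\tag{3}$$

### 4.1. A companion inequality for all bowl-shaped losses

The gradient term makes (3) ineffective for very small sets. The next result handles all symmetric convex sets, at the price of a dilation.

**Theorem 2.** *Assume (Score) and $M=\mathrm{Id}$ a.s. For every statistic, every splitting and every symmetric convex set $K\subseteq\mathbb R^s$,*
$$\mathbb P(W\in K)\leqslant\mathbb P(G/10\in K)+2\sqrt{\mathbb E|D|}.$$
*If $Z\leqslant_{\rm cx}G$, then $\mathbb P(W\in K)\leqslant\mathbb P(G/8\in K)$.*

### 4.2. A case of interest: Gaussian-dominated scores

Let $G_J\sim\mathcal N(0,J^{-1})$ and $d_J(x,K)=\inf_{y\in K}|J^{1/2}(x-y)|$.

**Corollary 1.** *Assume (Score), $M=\mathrm{Id}$ a.s., and $Z\leqslant_{\rm cx}\mathcal N(0,J)$ with $J\succ0$. The following hold for every statistic.*

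*(a) Let $\|\cdot\|$ be a norm and $\sigma=\max_{|y|=1}\|J^{-1/2}y\|$. For all $x\geqslant0$,*
$$\mathbb P\big(\|W\|\leqslant\mathbb E\|G_J\|-x\big)\leqslant e^{-x^2/(6\sigma^2)}.$$

*(b) For every symmetric convex set $K$,*
$$\mathbb P(W\in K)\leqslant\min\Big\{\mathbb P(G_J/8\in K),\ \exp\big(-\tfrac1{24}\mathbb E\,d_J(G_J,K)^2\big)\Big\}.$$

*(c) For every bowl-shaped loss, $\mathbb E\,\ell(W)\geqslant\mathbb E\,\ell(G_J/8)$.*

*Proof.* Normalize to $J=\mathrm{Id}$. For (a), apply (3) to $V=t\|\cdot\|$, for which $v\leqslant t^2\sigma^2$, and use Markov's inequality with $t=x/(3\sigma^2)$.

The first bound in (b) is Theorem 2. For the second, take $V=d_J(\cdot,K)^2/12$. It vanishes on $K$ and satisfies $|\nabla V|^2=V/3$, so the exponent in (3) is $-\mathbb EV(G)/2$.

For (c), apply Theorem 2 to $K=\{\ell\leqslant t\}$ and integrate over $t$. □

Suppose that $\psi(\theta)=\theta$, that the prior is $\mathcal N(\theta_0,\Sigma)$, and that $\zeta_\theta\leqslant_{\rm cx}\mathcal N(0,J_0)$ under each $\mathbb P_\theta$. Conditioning on $\theta$ shows that $J=\Sigma^{-1}+J_0$ is admissible. This is the analogue of $\mathcal J$, and $J_0$ adds up over independent observations. Here are three families of examples.

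- **Nonlinear Gaussian regression.** If $X\sim\mathcal N(m(\theta),\mathrm{Id})$ with $m$ differentiable, then $\zeta_\theta\sim\mathcal N(0,\mathcal I(\theta))$. Any upper bound $J_0$ on the Fisher information works.
- **Regression with bounded scores.** Let $\zeta_\theta=\sum_i\varepsilon_ix_i$, with fixed $x_i$ and independent centered $\varepsilon_i\in[-1,1]$. This covers logistic regression and standard Laplace or Cauchy noise. In convex order, $\varepsilon_i$ is below a random sign, which is below $\mathcal N(0,\pi/2)$. Hence $J_0=\frac\pi2\sum_ix_ix_i^{\rm T}$ works.
- **Sub-Gaussian scores.** If $\mathbb E_\theta\,e^{y\cdot\zeta_\theta}\leqslant e^{y^{\rm T}J_1y/2}$ for all $y$, with $J_1\succ0$, then $J_0=8J_1$ works, by fact (F5) of Appendix A.

### 4.3. Comparison to the version of Gassiat, Pollard and Stoltz [2013]

Theorem 1 implies their inequality with its exact constant, in the self-improved form of their Corollary 3. Under their hypotheses, with $\mathcal J\succ0$, that form reads
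$$\mathrm{Cov}(W)\succcurlyeq\Big(\int\nabla\psi\,q\Big)^{\rm T}\mathcal J^{-1}\Big(\int\nabla\psi\,q\Big).$$

To derive it, take linear combinations to reduce to $s=1$, and assume that $b=\int\nabla\psi\,q$ is nonzero. Rescale so that $b^{\rm T}\mathcal J^{-1}b=1$, shift $S$ so that $\mathbb EW=0$, and take $B=b^{\rm T}\mathcal J^{-1}$. Then $\mathbb EM=1$, $\mathbb EZ=0$ and $\mathbb EZ^2=1$.

For independent copies, the triple
$$\overline W=n^{-1/2}\sum_{i\leqslant n}W_i,\qquad\overline Z=n^{-1/2}\sum_{i\leqslant n}Z_i,\qquad\overline M=n^{-1}\sum_{i\leqslant n}M_i$$
satisfies (1), by conditioning. The law of large numbers gives $\mathbb E|\overline M-1|\to0$. The central limit theorem, with convergence of second moments, gives splittings of $\overline Z$ such that $\mathbb E|D|^2\to0$. For $V(w)=\varepsilon w^2$, Jensen's inequality and (2) yield
$$\varepsilon\,\mathbb EW^2\geqslant-\log\mathbb E\,e^{-V(\overline W)}\geqslant\varepsilon-12\varepsilon^2-o(1).$$
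Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\mathbb EW^2\geqslant1$, as required.

### 4.4. Comparison to other bounds

The closest earlier result is the spread inequality of Klaassen [1989]. For a real parameter it is sharper than Theorem 2, as it needs no dilation. Proposition 1 below shows that this feature cannot extend even to dimension two.

The entropic inequality of Efroimovich [1979] also applies beyond quadratic losses; see Aras et al. [2019]. It sees the model only through its Fisher information. By Proposition 1, no such bound can give Corollary 1.

Chen, Guntuboyina and Zhang [2016] and Ma, Verchand and Samworth [2024] obtain bounds in probability from divergences between distributions of the model. Our hypotheses bear only on the score.

When $W$ is itself standard Gaussian, (3) is a known consequence of the inequality of Bobkov and Götze [1999]. What is new is that it holds for the error of any estimator. To our knowledge, Theorem 2 has no dimension-free predecessor.

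## 5. Three location examples: what cannot be improved

Take a model that does not depend on $\theta$, with $\psi(\theta)=\theta$, $B=\mathrm{Id}$ and $S=0$. Then $W=-\theta$ and $Z=\nabla q/q$, and Lemma 1 applies to the priors below.

**Proposition 1.** *(a) The coefficient of $\mathbb EV(G)$ in (3) cannot be increased.*

*(b) Corollary 1 fails if the domination of $Z$ is replaced by $\mathrm{Cov}(Z)=J$, whatever the positive constants used in place of $6$, $8$ and $24$.*

*(c) If $\mathbb P(W\in K)\leqslant\mathbb P(G/C\in K)$ for all symmetric convex $K$ whenever $Z\leqslant_{\rm cx}G$, then $C\geqslant\sqrt{\pi/2}$ in dimension two. A constant valid in all dimensions is at least $\sqrt e$.*

*Proof.* (a) Take $q$ standard Gaussian and $V(w)=\varepsilon|w|^2$. The logarithms of both sides of (3) equal $-\varepsilon p+O(\varepsilon^2)$.

(b) Take $q(\theta)=\prod_i\cos^2(\pi\theta_i/2)$ on $(-1,1)^p$, so that $\mathrm{Cov}(Z)=\pi^2\,\mathrm{Id}$. The error always lies in $K=[-1,1]^p$. For this set, the sup-norm and the loss $\mathbb I_{K^c}$, each conclusion of Corollary 1 is violated when $p$ is large.

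(c) Take $q\propto e^{-a|\theta|}$ with $a=\mathbb E|G|$. Then $Z=-a\theta/|\theta|$ has the law of $\mathbb E\big[G\,\big|\,G/|G|\big]$, so $Z\leqslant_{\rm cx}G$. Letting $K$ be a shrinking ball gives
$$q(0)=\frac{a^p}{p!\,\omega_p}\leqslant\frac{C^p}{(2\pi)^{p/2}},$$
where $\omega_p$ is the volume of the unit ball. For $p=2$, the left side is $1/4$. As $p\to\infty$, its $p$th root tends to $\sqrt{e/(2\pi)}$ by Stirling's formula. □

We do not know the best values of the constants $3/2$ and $8$.

## 6. Application to local minimax lower bounds

**Theorem 3.** *Let the model be differentiable in $\mathbb L_2$ at every point of a closed convex set $\Theta_0\subseteq\Theta$. Assume that $\zeta_\theta\leqslant_{\rm cx}\mathcal N(0,J_0)$ under $\mathbb P_\theta$ for all $\theta\in\Theta_0$, where $J_0\succ0$. Let $\Pi=\mathcal N(\theta_0,\Sigma)$ with $\Sigma\succ0$, and let $J=J_0+\Sigma^{-1}$. For every statistic $S$ and every symmetric convex $K\subseteq\mathbb R^p$,*
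$$\Pi(\Theta_0)\inf_{\theta\in\Theta_0}\mathbb P_\theta(S-\theta\in K)\leqslant\min\Big\{\mathbb P(G_J/8\in K),\ \exp\big(-\tfrac1{24}\mathbb E\,d_J(G_J,K)^2\big)\Big\}.$$

*Proof.* After a linear reparametrization, $J_0=\mathrm{Id}$. Let $\mathrm{pr}$ be the Euclidean projection onto $\Theta_0$. Consider the model $\theta\mapsto\mathbb P_{\mathrm{pr}(\theta)}$ on $\mathbb R^p$, with prior $\Pi$.

At each point of $\Theta_0$, the function $\mathbb P_\theta(A)$ is differentiable, with gradient $\mathbb E_\theta[\zeta_\theta\mathbb I_A]$ of norm at most $1$. Hence $\mathbb P_{\mathrm{pr}(\theta)}(A)$ is Lipschitz, and the chain rule applies wherever $\mathrm{pr}$ is differentiable, that is, almost everywhere. Thus (Score) holds with $B=\mathrm{Id}$ and
$$Z=-\Sigma^{-1}(\theta-\theta_0)+\nabla\mathrm{pr}(\theta)\,\zeta_{\mathrm{pr}(\theta)}.$$
Since $\nabla\mathrm{pr}$ is a contraction, the last term is dominated by $\mathcal N(0,\mathrm{Id})$ conditionally on $\theta$. Therefore $Z\leqslant_{\rm cx}\mathcal N(0,J)$. Apply Corollary 1(b), and note that $\mathrm{pr}(\theta)=\theta$ on $\Theta_0$. □

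**Example 1** (Sup-norm). Take $n$ independent observations whose scores are each dominated by $\mathcal N(0,\mathrm{Id}_p)$ on the cube
$$\Theta_0=\big\{|\theta-\theta_0|_\infty\leqslant c\sqrt{2\log p/n}\big\}.$$
Choose $\Sigma=c^2\,\mathrm{Id}/n$, so that $\Pi(\Theta_0)\to1$ as $p\to\infty$. Fix $\varepsilon\in(0,1)$ and put $a=\sqrt{2(1-\varepsilon)\log p}$. Since $p\,\mathbb E(|G_1|-a)_+^2=p^{\varepsilon-o(1)}$, every estimator satisfies
$$\inf_{\theta\in\Theta_0}\mathbb P_\theta\left(|S-\theta|_\infty\leqslant\sqrt{\frac{2(1-\varepsilon)\log p}{n(1+c^{-2})}}\right)\leqslant\exp\big(-p^{\varepsilon-o(1)}\big),$$
uniformly in $n$ and in the model.

In the Gaussian shift model, the empirical mean is within $a/\sqrt n$ of $\theta$ with probability $\exp(-p^{\varepsilon-o(1)})$. It is within $\sqrt{2\log p/n}$ with probability tending to one. The threshold and the exponent are therefore both exact as $c\to\infty$.

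## 7. Proofs of the two inequalities

Both proofs smooth a log-concave function of the error and differentiate along the smoothing, using (1) at each time. Facts (F1)–(F4) are stated in Appendix A.

### 7.1. Proof of Theorem 1

We use the Hopf–Cole transform and a time-dependent exponent, as in the hypercontractivity arguments of Gross [1975] and of Bobkov, Gentil and Ledoux [2001].

Put $\varsigma=0$ if $D=0$ and $\varsigma=1$ otherwise. Let $a=1+(1+\varsigma)^2/2$ and $L=\mathrm{Lip}(\nabla V)$. We may assume that $\kappa$ and $\rho$ are finite, and we must show that
$$-\log\mathbb E\,e^{-V(W)}-\mathbb EV(G)\geqslant-av-\frac{\varsigma\kappa}{1+\varsigma}-\rho.\tag{4}$$

**Reduction to smooth functions.** Let $\mathcal C$ be the class of even convex $C^\infty$ functions that grow at least linearly and whose derivatives of each positive order are bounded.

The functions $V_m(x)=\inf_y\{V(y)+m|x-y|\}$ are even, convex and $m$-Lipschitz, and they increase to $V$. Almost everywhere, $\nabla V_m=\nabla V$ on $\{|\nabla V|\leqslant m\}$, and $|\nabla V_m|\leqslant|\nabla V|$ elsewhere. Also $\mathrm{Lip}(\nabla V_m)\leqslant L$, because the conjugate of $V_m$ is that of $V$ restricted to a ball.

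Convolving $V_m$ with an even, smooth, compactly supported density and adding $\varepsilon\sqrt{1+|x|^2}$ gives an element of $\mathcal C$. Inequality (4) passes to these limits by dominated convergence. We thus assume that $V\in\mathcal C$.

**A nonlinear flow.** Let $T_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$, with generator $\mathcal L=\Delta-x\cdot\nabla$. For $U\in\mathcal C$ and $k>0$, the function $U_t=-k^{-1}\log T_te^{-kU}$ solves
$$\partial_tU_t=\mathcal LU_t-k|\nabla U_t|^2.\tag{5}$$
It stays in $\mathcal C$, with bounds locally uniform in $t$. Indeed, convexity follows from (F1), and each derivative of $e^{-kU}$ is bounded by a multiple of $e^{-kU}$. Moreover, $e^{2t}\nabla^2U_t$ is an average of Hessians of $U$ minus a covariance matrix.

Fix $\varepsilon>0$ and a step function $k$, constant on intervals of length $\varepsilon$, such that
$$ae^{2t}\leqslant k(t)\leqslant ae^{2\varepsilon}e^{2t}.$$
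Concatenating the solutions above gives a solution of (5) with $k=k(t)$ and $U_0=V$. It satisfies $0\preccurlyeq\nabla^2U_t\preccurlyeq Le^{-2t}\,\mathrm{Id}$.

Let $m(t)=\mathbb EU_t(G)$ and $v(t)=\mathbb E|\nabla U_t(G)|^2$. Then $m'=-k\,v(t)$. Differentiating (5) in $x$ gives
$$\partial_t\nabla U_t=\mathcal L\nabla U_t-\nabla U_t-2k\,\nabla^2U_t\nabla U_t,$$
so that, with all functions evaluated at $G$,
$$v'(t)=-2\,\mathbb E\|\nabla^2U_t\|_{\rm HS}^2-2v(t)-4k\,\mathbb E\big[\nabla U_t^{\rm T}\,\nabla^2U_t\,\nabla U_t\big]\leqslant-4v(t).$$
We used convexity for the last term and the Poincaré inequality (F2) for the first, which applies because $\nabla U_t$ is odd. Hence $v(t)\leqslant e^{-4t}v$.

Put $r=e^t$ and $X=X_t=r\,(U_t-m(t))$. Then $\mathbb EX(G)=0$ and
$$\partial_tX\leqslant X+\mathcal LX-ar|\nabla X|^2+ae^{2\varepsilon}v/r.\tag{6}$$
The minimum of $X$ is attained at $0$. By convexity,
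$$-X(0)\leqslant\mathbb E\big[G\cdot\nabla X(G)\big]\leqslant\sqrt{sv}/r.\tag{7}$$

**The tilted law.** Define
$$N(t)=-\frac1r\log\mathbb E\,e^{-rX(W)}.$$
The left side of (4) is $N(0)$, and (7) shows that $\liminf_{t\to\infty}N(t)\geqslant0$. Let $t^*\in[0,\infty]$ be the first time at which $N\geqslant0$. It suffices to bound $N'$ on $[0,t^*)$.

Let $\nu$ have density $\varrho=e^{r(N-X(W))}$ with respect to $\mathbb P$, and let $H=\mathbb E_\nu\log\varrho\geqslant0$. Below, $X$ and its derivatives are evaluated at $W$ unless stated otherwise. The linear growth of $X$ justifies differentiation under the expectation, and gives, between the jumps of $k$,
$$N'=\mathbb E_\nu[\partial_tX]-H/r.\tag{8}$$
For $t<t^*$, inequality (7) gives
$$\varrho\leqslant e^{\sqrt{sv}}e^{-y},\qquad\text{where}\quad y=r\big(X(W)-X(0)\big)\geqslant0.\tag{9}$$

**Using the information equality.** Apply the $j$th component of (1) to $g=e^{-rX}\partial_jX$ and sum over $j$. With $\Xi=\nabla^2X-r\,\nabla X\nabla X^{\rm T}$, this gives $\mathbb E_\nu[Z\cdot\nabla X]=\mathbb E_\nu\mathrm{Tr}(M\Xi)$. Therefore
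$$\mathbb E_\nu[X+\mathcal LX]=\mathbb E_\nu\big[X+\nabla X\cdot(Z-W)\big]+r\,\mathbb E_\nu|\nabla X|^2+\mathbb E_\nu\mathrm{Tr}\big((\mathrm{Id}-M)\Xi\big).\tag{10}$$

The last term is at most $\rho/r$. Indeed, $\nabla^2X\preccurlyeq(L/r)\,\mathrm{Id}$, which implies $r|\nabla X|^2\leqslant2Ly/r$. By (9),
$$\varrho\,\|\Xi\|_{\rm op}\leqslant e^{\sqrt{sv}}\,\frac Lr\,e^{-y}\max\{1,2y\}\leqslant e^{\sqrt{sv}}\,\frac Lr.$$

For the first term, let $\eta=(1+\varsigma)r$ and $\mathcal Qf(z)=\inf_x\{f(x)+|x-z|^2/2\}$. For every $x$, convexity and Young's inequality give
$$X(W)+\nabla X(W)\cdot(Y-W)\leqslant X(x)+\frac{|x-Y|^2}{2\eta}+\frac\eta2|\nabla X(W)|^2.$$
We take the infimum over $x$ and treat $D$ by Young's inequality as well:
$$X+\nabla X\cdot(Z-W)\leqslant\frac1\eta\,\mathcal Q(\eta X)(Y)+\frac\varsigma\eta\,\frac{|D|^2}2+\frac{(1+\varsigma)\eta}2\,|\nabla X|^2.$$

Recall the entropy inequality $\mathbb E_\nu F\leqslant H+\log\mathbb E\,e^F$. The function $e^{\mathcal Q(\eta X)}$ is convex. So $Y\leqslant_{\rm cx}G$ and (F3) give
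$$\mathbb E_\nu\,\mathcal Q(\eta X)(Y)\leqslant H+\log\mathbb E\,e^{\mathcal Q(\eta X)(G)}\leqslant H+\eta\,\mathbb EX(G)=H.$$
The entropy inequality and (9) also give $\mathbb E_\nu|D|^2/2\leqslant H+\kappa$. Substituting in (10),
$$\mathbb E_\nu[X+\mathcal LX]\leqslant ar\,\mathbb E_\nu|\nabla X|^2+\frac1r\Big(H+\frac{\varsigma\kappa}{1+\varsigma}+\rho\Big).$$

**Conclusion.** We combine this with (6) and (8). The gradient terms cancel, and so do the entropy terms:
$$N'(t)\leqslant e^{-t}\Big(ae^{2\varepsilon}v+\frac{\varsigma\kappa}{1+\varsigma}+\rho\Big).$$
Integrating up to $t^*$ and letting $\varepsilon\to0$ proves (4). □

### 7.2. Proof of Theorem 2

We may assume that $K$ is nonempty, open and bounded. To see this, add to $K$ an open ball of radius $1/m$, intersect with an open ball of radius $m$, and let $m\to\infty$. The boundary of a convex set is Lebesgue-null, so the Gaussian bound is preserved.

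Put $\delta=\mathbb E|D|$ and
$$\varphi(\sigma)=-\log\mathbb P(\sigma G\in K).$$
This function is nonnegative, continuous and nondecreasing, with $\varphi(0+)=0$. By (F4), it is convex in $\log\sigma$.

**The path.** Fix $h\in(0,1/4]$ and let $\beta=\sqrt5/2$. For $0<\sigma\leqslant\beta h$, define
$$(\tau,\alpha)=\begin{cases}\big(\sigma/2,\ 1-2\sigma\big)&\text{if }\sigma\leqslant h,\\[2pt]\big(\sqrt{\beta^2h^2-\sigma^2},\ 1-5h/2+\sqrt{\beta^2h^2-\sigma^2}\big)&\text{if }\sigma\geqslant h.\end{cases}$$
Then $\alpha>0$, $\alpha'=-\sigma/\tau$ and $\tau\leqslant\sigma/2$. Also $R=\sqrt{\sigma^2+\tau^2}$ equals $\beta\min\{\sigma,h\}$. Let
$$u(x)=u_\sigma(x)=\mathbb P(\alpha x+\sigma G\in K),\qquad f(\sigma)=-\log\mathbb E\,u_\sigma(W).$$

The function $u$ is even and log-concave by (F1), so it is maximal at $0$, where it equals $e^{-\varphi(\sigma)}$. In particular $f\geqslant\varphi$. Since $K$ is open, Fatou's lemma gives $\limsup_{\sigma\to0}f(\sigma)\leqslant-\log\mathbb P(W\in K)$. Differentiating the Gaussian kernel gives $|\nabla u|\leqslant\alpha/(\sigma\sqrt{2\pi})$.

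**An exponential moment.** Put $\lambda=\tau/\alpha$ and $F(y)=\log\big(u(0)/u(\lambda y)\big)$. This function is convex and nonnegative.

The function $u(x)\,e^{\alpha^2|x|^2/(2\sigma^2)}$ is a Laplace transform, hence is log-convex. It follows that $\nabla^2F\preccurlyeq(\tau/\sigma)^2\,\mathrm{Id}\preccurlyeq\mathrm{Id}/4$. Thus $F(y)\leqslant|y|^2/8$ and $|\nabla F|^2\leqslant F/2$.

We now use Herbst's argument. Let $\Lambda(t)=\log\mathbb E\,e^{tF(G)}$ for $|t|\leqslant1$. The log-Sobolev inequality (F2), applied to $e^{tF/2}$, gives $t\Lambda'-\Lambda\leqslant t^2\Lambda'/4$. Hence $\Lambda(t)(1/t-1/4)$, extended by continuity at $0$, is nonincreasing. Comparing $t=1$ with $t=-1$, and noting that $\mathbb E\,u(\lambda G)=e^{-\varphi(R)}$, we get
$$\log\mathbb E\,e^{F(Y)}\leqslant\Lambda(1)\leqslant-\tfrac53\Lambda(-1)=\tfrac53\big(\varphi(R)-\varphi(\sigma)\big).\tag{11}$$
The first inequality holds because $e^F$ is convex.

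**A differential inequality.** The heat equation gives
$$\partial_\sigma u=\frac{\alpha'}\alpha\,x\cdot\nabla u+\frac\sigma{\alpha^2}\,\Delta u.$$
Both terms are bounded, locally uniformly in $\sigma\in(0,\beta h)$, because $K$ is bounded. By (1), $\mathbb E\,\Delta u(W)=\mathbb E[Z\cdot\nabla u(W)]$. Since $\sigma/\alpha^2=-\lambda\alpha'/\alpha$, we obtain
$$\frac{\mathrm d}{\mathrm d\sigma}\mathbb E\,u(W)\geqslant-\frac{\alpha'}\alpha\,\mathbb E\big[\nabla u(W)\cdot(\lambda Y-W)\big]-\frac\delta{\alpha\sqrt{2\pi}}.$$

By log-concavity and $u\leqslant u(0)$,
$$\nabla u(w)\cdot(\lambda y-w)\geqslant u(w)\log\frac{u(\lambda y)}{u(w)}\geqslant-u(w)F(y).$$
Jensen's inequality under the law tilted by $u(W)$, followed again by $u\leqslant u(0)$, gives
$$\frac{\mathbb E[u(W)F(Y)]}{\mathbb E\,u(W)}\leqslant\log\frac{\mathbb E[u(W)e^{F(Y)}]}{\mathbb E\,u(W)}\leqslant f(\sigma)-\varphi(\sigma)+\log\mathbb E\,e^{F(Y)}.$$
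Together with (11), these inequalities show that
$$(\alpha f)'\leqslant-\alpha'\Big(\tfrac53\varphi(R)-\tfrac83\varphi(\sigma)\Big)+\frac{\delta e^f}{\sqrt{2\pi}}.\tag{12}$$

Let $f_0=\varphi(\beta h)$ and $\tilde f=\min\{f,f_0\}$. Almost everywhere, (12) remains true with $\tilde f$ on the left and $e^{f_0}$ on the right. This is clear on $\{f<f_0\}$. On $\{f\geqslant f_0\}$ the left side is $\alpha'f_0$ almost everywhere, and it suffices to note that $\varphi(\sigma)\leqslant\varphi(R)\leqslant f_0$.

We integrate over $(0,\beta h)$, using $\tilde f(\beta h)=f_0$ and $\beta/\sqrt{2\pi}\leqslant1/2$:
$$-\log\mathbb P(W\in K)\geqslant\Big(1-\frac{5h}2\Big)f_0+\int_0^{\beta h}(-\alpha')\Big(\tfrac83\varphi(\sigma)-\tfrac53\varphi(R)\Big)\mathrm d\sigma-\frac{h\delta e^{f_0}}2.\tag{13}$$

**Evaluating the integral.** On $(h,\beta h)$, the weight $-\alpha'$ has mass $h/2$. This part of the integral is at least $\frac{4h}3\varphi(h)-\frac{5h}6f_0$.

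The part over $(0,h)$ equals
$$\frac{16}3\int_0^h\varphi-\frac{10}{3\beta}\int_0^{\beta h}\varphi\ \geqslant\ 2\int_0^h\varphi-\frac{10}3\Big(1-\frac1\beta\Big)\Big(hf_0-\int_0^h\varphi\Big).$$
The last bracket is nonnegative, and $\frac{10}3(1-1/\beta)\leqslant\frac25$. Convexity in $\log\sigma$ gives $\int_0^h\varphi\geqslant h\,\varphi(h/e)$. Thus (13) becomes
$$\mathbb P(W\in K)\leqslant\exp\Big(-\Phi(h)+\tfrac12h\delta e^{f_0}\Big),\tag{14}$$
where
$$\Phi(h)=\Big(1-\frac{56h}{15}\Big)\varphi(\beta h)+\frac{4h}3\,\varphi(h)+\frac{12h}5\,\varphi(h/e).$$
The three weights are nonnegative and sum to one. A second use of convexity in $\log\sigma$ gives
$$\Phi(h)\geqslant\varphi\big(h\,\beta^{1-56h/15}\,e^{-12h/5}\big).\tag{15}$$

**Choice of $h$.** If $\delta=0$, take $h=1/4$. Since $e^{3/5}<2$, inequality (15) gives $\Phi(h)\geqslant\varphi(1/8)$. This proves the second claim of the theorem, and the first one in this case.

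If $\delta\geqslant1/4$, there is nothing to prove, so let $0<\delta<1/4$. Take $h=2/15$ if $\varphi(2\beta/15)\leqslant\log(1/\delta)$. Otherwise take $h<2/15$ such that $\varphi(\beta h)=\log(1/\delta)$.

In both cases $\delta e^{f_0}\leqslant1$. Also $1-56h/15>1/2$, so $\Phi(h)\geqslant f_0/2$. Using $e^x\leqslant1+2x$ on $[0,1]$ in (14),
$$\mathbb P(W\in K)\leqslant e^{-\Phi(h)}+h\delta e^{f_0/2}\leqslant e^{-\Phi(h)}+h\sqrt\delta.$$
In the first case, (15) gives $\Phi(h)\geqslant\varphi(1/10)$, because $\frac2{15}\beta^{1/2}e^{-8/25}>0.102$. In the second case, $e^{-\Phi(h)}\leqslant\sqrt\delta$. Either way the first claim follows. □

## References

E. Aras, K.-Y. Lee, A. Pananjady, and T. Courtade. A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

S. Bobkov, I. Gentil, and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 80:669–696, 2001.

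S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163:1–28, 1999.

X. Chen, A. Guntuboyina, and Y. Zhang. On Bayes risk lower bounds. *J. Mach. Learn. Res.*, 17:1–58, 2016.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214:410–427, 2004.

S. Efroimovich. Information contained in a sequence of observations. *Probl. Peredachi Inf.*, 15, 1979.

E. Gassiat, D. Pollard, and G. Stoltz. Revisiting the van Trees inequality in the spirit of Hájek and Le Cam. Manuscript, 2013.

E. Gassiat and G. Stoltz. The van Trees inequality in the spirit of Hájek and Le Cam. *Statist. Sci.*, 39:644–653, 2024.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

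L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

J. Hájek. Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.*, 1:175–194, 1972.

E. M. Khribch and B.-E. Chérief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

C. Klaassen. Estimators and spread. *Ann. Statist.*, 17:859–867, 1989.

T. Ma, K. Verchand, and R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

K. Takatsu and A. Kuchibhotla. Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437, 2024.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

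R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

H. L. van Trees. *Detection, Estimation, and Modulation Theory*, Part I. Wiley, 1968.

E. H. Young. The augmented van Trees inequality. arXiv:2603.04686, 2026.

## A. Appendix

### A.1. Quoted results

**(F1)** Marginals of log-concave functions are log-concave [Prékopa, 1973].

**(F2)** For smooth $g$ with $g(G)$ and $\nabla g(G)$ square-integrable, the Poincaré inequality $\mathrm{Var}\,g(G)\leqslant\mathbb E|\nabla g(G)|^2$ holds. So does the log-Sobolev inequality [Gross, 1975]
$$\mathbb E[g^2\log g^2]-\mathbb E[g^2]\log\mathbb E[g^2]\leqslant2\,\mathbb E|\nabla g|^2,$$
where $g$ and $\nabla g$ are evaluated at $G$.

**(F3)** For Lipschitz $f$ and $\mathcal Qf(z)=\inf_x\{f(x)+|x-z|^2/2\}$, one has $\mathbb E\,e^{\mathcal Qf(G)}\leqslant e^{\mathbb Ef(G)}$. This is the dual form, due to Bobkov and Götze [1999], of the transport inequality of Talagrand [1996].

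**(F4)** For symmetric convex $K$, the function $t\mapsto\mathbb P(G\in e^tK)$ is log-concave [Cordero-Erausquin, Fradelizi and Maurey, 2004].

**(F5)** If $\mathbb E\,e^{y\cdot Y}\leqslant e^{|y|^2/2}$ for all $y$, then $Y\leqslant_{\rm cx}cG$ for a universal $c$ [van Handel, 2025]. One may take $c=2\sqrt2$ [Khribch and Chérief-Abdellatif, 2026, Theorem 1]. This fact is used only in the third example of Section 4.2.

### A.2. Proof of Lemma 1

We follow the line-by-line argument of Gassiat and Stoltz [2024]. Fix $A$ and $i$. By their Lemma 6, $\mathbb P_\theta(A)$ has $i$th partial derivative $\mathbb E_\theta[\zeta_{\theta,i}\mathbb I_A]$ wherever $q>0$.

On almost every line parallel to the $i$th axis, $q$ is locally absolutely continuous, and $q$, $\partial_iq$ and $q\,\mathbb E_\theta|\zeta_\theta|$ are integrable. Fix such a line and let $O$ be its open subset where $q>0$.

On $O$, the function $\mathbb P_\theta(A)$ is everywhere differentiable with a locally integrable derivative. It is therefore locally absolutely continuous [Rudin, 1987, Theorem 7.21]. So is $h=q\,\mathbb P_\theta(A)$, with integrable derivative
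$$h'=q\,\mathbb E_\theta\big[(\partial_iq/q+\zeta_{\theta,i})\,\mathbb I_A\big].$$

The function $h$ tends to $0$ at both ends of each component of $O$. At a finite end this is because $q$ does, and at an infinite end because $h$ and $h'$ are integrable. Hence $h'$ integrates to zero over each component, and $h\,\mathbb I_O$ is a primitive of $h'\,\mathbb I_O$. This is (Score), with $z_{ji}=B_{ji}(\partial_iq/q+\zeta_{\theta,i})$. □

### A.3. Proof of Lemma 2

By dominated convergence, it suffices to treat $S=\sum_ka_k\mathbb I_{A_k}$, where $(A_k)$ is a finite partition. Fix $j$, $i$ and $k$, and put
$$h=B_{ji}\,q\,\mathbb P_\theta(A_k),\qquad\phi=g(a_k-\psi).$$

On almost every line parallel to the $i$th axis, $h\phi$ is locally absolutely continuous in $\Theta$, with integrable derivative
$$h'\phi-h\,\partial_i\psi\cdot\nabla g(a_k-\psi).$$
It tends to $0$ at both ends of each component of the intersection of the line with $\Theta$. Indeed, $\phi$ is bounded, while $h$ is continuous on the line, vanishes outside $\Theta$, and is integrable together with $h'$.

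The derivative therefore integrates to zero. Integrating over the lines and summing over $k$ gives
$$\mathbb E\big[z_{ji}\,g(W)\big]=\mathbb E\big[B_{ji}\,\partial_i\psi\cdot\nabla g(W)\big].$$
Summing over $i$ yields the $j$th component of (1). □
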